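# Conditional Hardness of Metric Clustering When Every Good Approximation Leads to the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate $k$-median or $k$-means solution is often only a starting point for local search. The hope is that every sufficiently good approximation lies in the basin of attraction of the correct clustering. Balcan, Blum and Gupta studied a related hope, that every $c$-approximation is already close to the correct clustering. They showed that it makes computing a $c$-approximation unnecessary, for every constant $c>1$. We ask whether the same is true of the basin.

Call an instance a *$c$-funnel* if its optimum induces the target clustering and is the only $c$-approximation that no single swap of centers improves. Consider general metrics with prescribed candidate centers, and let $c<1+2/e$ for $k$-median or $c<1+8/e$ for $k$-means. Assuming the randomized Exponential Time Hypothesis, we prove that no algorithm running in time $f(k)\cdot\mathrm{poly}$ classifies even a fixed positive fraction of the points correctly on all $c$-funnels. This holds with equal cluster sizes and distances in $\{1,2,3\}$, and both constants are optimal for such instances. Polynomial time is already ruled out if NP has no randomized quasi-polynomial algorithms. When data points may also be centers, the same lower bounds hold for $c<1+1/e$ and $c<1+3/e$.

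## 1 Introduction

The approximability of center-based clustering in general metrics is by now well understood. When centers come from a prescribed set, it is NP-hard to approximate $k$-median better than $1+2/e$, or $k$-means better than $1+8/e$ [Fei98, GK99, JMS02]. Every larger ratio can be achieved in time $f(k)\cdot\mathrm{poly}$ [CGKLL19]. For $k$-median, a recent preprint does this in polynomial time [Ope26].

Balcan, Blum and Gupta [BBG09] asked what such ratios are good for when the aim is to recover an unknown target clustering. One wants a $c$-approximation, they argued, because one expects all $c$-approximations to be $\epsilon$-close to the target. They proved that this assumption, the $(c,\epsilon)$-property, yields an $O(\epsilon)$-close clustering in polynomial time for every constant $c>1$. At $c=1$ the problem is still hard. Hardness thus disappears as soon as the assumption reaches a little beyond the optimum, and the approximation threshold plays no part.

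There is a second reason to want a $c$-approximation, which is to use it as a warm start. The assumption in that case is that local search, started from any $c$-approximation, ends at the target. We call such an instance a $c$-funnel. This too is an assumption about all $c$-approximations, and it excludes every competing near-optimal local optimum. Does it also allow clustering without the approximation?

We show that it does not, up to the approximation threshold itself. Take general metrics with prescribed candidate centers and any $c<1+2/e$. Under the randomized Exponential Time Hypothesis (ETH), no $f(k)\cdot\mathrm{poly}$ algorithm gets even 1% of the points right on all $c$-funnels for $k$-median (Theorem 3.2). For $k$-means the same holds for $c<1+8/e$ (Theorem 4.1). Above these constants, for polynomially bounded integer distances, known approximation algorithms followed by local search recover the target exactly in such time.

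The hard instances are otherwise as favorable as one could ask. Their clusters have equal size, and the optimum makes no errors. Every sequence of improving swaps from a $c$-approximation reaches the optimum in $O(n)$ steps, where $n$ is the number of data points. Any clustering that is right on 1% of the points can be turned into the optimum in polynomial time. All of the difficulty lies in getting started.

The proof has two parts. We first build a probabilistically checkable proof in which every appreciable agreement between local answers comes from one canonical proof. We then turn it into a covering problem, and compare the average gain from adding a canonical set with the average loss from dropping any other set. The errors in this comparison must shrink in proportion to the number of wrong sets, so that even the last wrong set can be swapped out.

### 1.1 Related Work

**Work on stable instances.** Awasthi, Blum and Sheffet [ABS10] gave an approximation scheme under the $(c,\epsilon)$-property when all target clusters have more than $\epsilon n$ points. Cohen-Addad and Schwiegelshohn [CS17] showed that several stability conditions make *all* multi-swap local optima good. Our assumption concerns only the local optima below a cost threshold.

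The closest lower bound is due to Friggstad, Khodamoradi and Salavatipour [FKS19]. They proved hardness for perturbation-resilient instances with a small constant of resilience, from a hypothesis later established by Paradise [Par20]. In a different setting, Furman et al. [FWBH26] study benign loss landscapes that coexist with worst-case hardness.

**Work on proof systems.** Strong canonical PCPs [DGG19, Par20] guarantee that a proof accepted with probability near 1 is close to the canonical proof. That guarantee allows other local optima nearby, and says little about weakly accepted proofs. We need to control both.

Most of our components are classical. The equations use standard arithmetization and Shen's linearization operator [She92]. The test on surfaces follows [AS03, MR10], and its analysis rests on the line-point test [AS03, HKSS24]. Packing many variables into vector-valued symbols follows work on parameterized inapproximability under ETH [GLRSW24, BKM25]. The covering gadget is Feige's [Fei98], with limited independence, and the metric comes from [GK99, JMS02]. The inapproximability ratios are known. Our contribution is that they survive the funnel promise, along with the hardness of achieving any constant accuracy.

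## 2 Definitions and Preliminaries

An instance consists of a finite metric space $(X,d)$, a set $S\subseteq X$ of $n$ data points, a set $Y\subseteq X$ of candidate centers, and an integer $k$. A *solution* is a set $F\subseteq Y$ of $k$ centers. Its cost is $\Phi_p(F)=\sum_{x\in S}d(x,F)^p$, with $p=1$ for $k$-median and $p=2$ for $k$-means. The minimum cost is OPT, and a *$c$-approximation* is a solution of cost at most $c\cdot\mathrm{OPT}$. The case $Y=X$, used in [BBG09], is treated in Section 5.

A solution *induces* a clustering by sending each data point to a nearest center. As in [BBG09], $\mathrm{dist}(\mathcal C,\mathcal C')$ is the fraction of points on which two $k$-clusterings disagree under the best matching of their clusters. The *accuracy* of $\mathcal C$ is $1-\mathrm{dist}(\mathcal C,\mathcal C_T)$, where $\mathcal C_T$ is the target. A solution is *locally optimal* if exchanging one of its centers for another candidate never lowers its cost.

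**Definition 1 ($c$-funnel).** An instance is a $c$-funnel, for $c\ge1$, if exactly one $c$-approximation is locally optimal, and the only clustering that this solution induces is $\mathcal C_T$.

**Fact 2.1.** *In a $c$-funnel, every maximal sequence of improving swaps that starts at a $c$-approximation ends at the optimum. If the distances are polynomially bounded integers, the sequence has polynomial length. In that case any $c$-approximation algorithm recovers the target with polynomial overhead.*

Randomized ETH states that, for some $\gamma>0$, no randomized algorithm decides 3SAT on $N$ variables in time $O(2^{\gamma N})$. Unique-3SAT is 3SAT under the promise of at most one satisfying assignment. We use three known results.

- NP reduces to Unique-3SAT in randomized polynomial time [VV86].
- If Unique-3SAT has randomized $O(2^{\gamma N})$-time algorithms for all $\gamma>0$, then randomized ETH fails [CIKP08].
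- For every $\gamma>0$ there is a $B$ with the following property. In time $2^{\gamma N}\mathrm{poly}(N)$, any 3CNF formula can be written as a disjunction of at most $2^{\gamma N}$ 3CNF formulas on the same variables, in each of which every variable occurs at most $B$ times [IPZ01].

### 2.1 Two Natural Algorithms, and What Stops Them

- One could try the threshold graphs of [BBG09]. Their analysis moves points to their second-closest centers and concludes that most points must be far from those centers. The funnel promise says nothing about such reassigned clusterings. In our instances, all pairs of data points are at the same distance.

- One could try to delete a center, as in [ABS10]. If clusters are large, a clustering with $k-1$ centers is inaccurate. An assumption that covers the best such clustering therefore forces it to be expensive, and this gives an approximation scheme. Large clusters are easy, for example, if every near-optimal fixed point of Lloyd's iteration with at most $k$ clusters is accurate. A funnel, however, allows deletions to be cheap, because a swap can repair them.

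### 2.2 Relationship to the $(c,\epsilon)$-Property

The $(c,\epsilon)$-property lets a small part of the instance be arbitrary, so it does not imply the funnel property. Conversely, a funnel may have inaccurate $c$-approximations, provided they can be improved. Both assumptions imply that all *locally optimal* $c$-approximations are $\epsilon$-close to the target. Our lower bounds therefore apply to that common weakening, with $\epsilon=0$ and equal cluster sizes.

The hardness proof for $c=1$ in [BBG09] perturbs distances to make the optimum unique. This does not produce a funnel, since every strict local optimum survives a small enough perturbation.

## 3 The $k$-Median Problem

Section 3.1 constructs the proof system. Section 3.2 turns it into a funnel. Section 3.3 shows that even slight accuracy reveals the optimum, and derives the lower bound.

Fix $\delta\in(0,1/2)$. Set $J=\lceil10/\delta^2\rceil$ and $\beta=\delta^2/(64J)$. Let $h>44/\beta^2$ be a power of two, and put $\eta=h^{-12}$. In particular, $h>J^2$ and $h>48/\delta$. Constants in $O(\cdot)$ depend only on $\delta$.

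### 3.1 A Proof System with One Canonical Proof

Let $\varphi$ be a 3CNF formula with exactly one satisfying assignment. Suppose it has $N$ variables, each occurring at most $B$ times. Let $K\ge4$ be a power of two. Split the variables into $K$ blocks of length $\nu=\lceil N/K\rceil$, padding with dummy variables, and index the blocks by $\{0,1\}^{\log K}$.

Put $M=3\log K$ and $D=2M$. Let $C\ge1$ be the constant of Lemma A.1 for $\zeta=\eta^2/4$. Let $\mathbb F$ be a prime field whose order $q$ lies between $10CD^2/\eta$ and $20CD^2/\eta$. Note that $q$ does not depend on $N$.

**The equations.** Write $z\in\mathbb F^M$ as $(z^1,z^2,z^3)$, with three parts of equal length, and put $\pi_jz=(z^j,0,0)$.

Each $\sigma\in\{0,1\}^M$ names three blocks. We associate with it a vector $\Gamma_\sigma$ of $(B+1)\nu$ polynomials of degree at most 3, in three arguments from $\mathbb F^\nu$.

- The first $\nu$ entries all vanish exactly when the first argument is Boolean and is zero at the dummy variables of block $\sigma^1$.
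- Each clause whose three variables lie, in order, in blocks $\sigma^1,\sigma^2,\sigma^3$ contributes one entry. On Boolean arguments, this entry vanishes exactly when the clause is satisfied. (Short clauses repeat a literal.)
- The remaining entries are zero.

Let $\Gamma(z;\cdot)$ be the interpolation of these vectors that is multilinear in $z$. Define the linearization operators
$$(\Lambda_i g)(z)=(1-z_i)\,g(z|_{z_i=0})+z_i\,g(z|_{z_i=1}).$$

The unknown is a polynomial map $Q=(A,G_0,\dots,G_M):\mathbb F^M\to\mathbb F^r$. Here $A$ has $\nu$ coordinates and each $G_i$ has $(B+1)\nu$, so $r=O(BM\nu)$. The equations at $z$ are, for $1\le i\le M$,
$$
\begin{gathered}
A(z)=A(\pi_1z),\qquad A(z)=(\Lambda_iA)(z),\\
G_0(z)=\Gamma\big(z;A(\pi_1z),A(\pi_2z),A(\pi_3z)\big),\\
G_i(z)=(\Lambda_iG_{i-1})(z),\qquad G_M(z)=0 .
\end{gathered}\tag{3.1}
$$

**Lemma 3.1.** *Exactly one map $Q^*$ of degree at most $D$ satisfies (3.1) at every $z$. Its component $A$ lists the blocks of the satisfying assignment on $\{0,1\}^M$. Every other map of degree at most $D$ satisfies (3.1) for at most a $4D/q$ fraction of the $z$.*

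*Proof.* For maps of degree at most $D$, every equation has degree at most $4D$ in $z$. By the Schwartz–Zippel lemma, it either is an identity or holds for at most a $4D/q$ fraction of the $z$.

Suppose all the equations are identities. The first line says that $A$ is multilinear and depends only on $z^1$. Then $A$ determines every $G_i$, and $G_M$ is the multilinear map that agrees with $G_0$ on $\{0,1\}^M$. So $G_M=0$ exactly when the values of $A$ on the cube form the satisfying assignment. For that $A$, the degree of $G_0$ is at most $M+3\log K=D$, and no $\Lambda_i$ increases the degree. ∎

**Views and labels.** The equations at $z$ read $Q$ at no more than $2M+4\le2D$ arguments. Let $\gamma_z$ be a curve of degree less than $2D$ that visits all of them at the parameters $t=1,\dots,2D$. Put $Z(t)=\prod_{i=1}^{2D}(t-i)$.

A *view* is a triple $v=(z,a,b)\in(\mathbb F^M)^3$. Its surface is
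$$\psi_v(t,s)=\gamma_z(t)+Z(t)(a+sb).$$
A *label* of $v$ is a polynomial map $L:\mathbb F^2\to\mathbb F^r$, of degree at most $2D^2$ in $t$ and at most $D$ in $s$, that passes the following check: the values $L(i,0)$, substituted for $Q(\gamma_z(i))$, satisfy (3.1) at $z$. The map $Q^*\circ\psi_v$ is a label, which we call *canonical*. All other labels are *spurious*.

A *position* is a pair $(t,s)\in\mathbb F^2$ with $t\notin\{1,\dots,2D\}$. An *incidence* is a view together with a position. The *site* of the incidence $(v,t,s)$ is $\psi_v(t,s)\in\mathbb F^M$.

At any fixed position, a uniform view has a uniform site. Hence all sites have equally many incidences, and a uniform incidence at a uniform site is a uniform incidence. Below, $\|f\|=(\mathbb E f^2)^{1/2}$ under the uniform distribution.

**Lemma 3.2.**

*(a) Let $v,v'$ be the views of two independent uniform incidences at the same uniform site. For all real functions $f,g$ on views,*
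$$\mathbb E[f(v)g(v')]\le\mathbb Ef\cdot\mathbb Eg+\eta\|f\|\|g\|.$$

*(b) Two distinct labels of one view agree on at most an $\eta$ fraction of the positions.*

*(c) For every table $T:\mathbb F^M\to\mathbb F^r$, at most an $\eta$ fraction of the views $v$ have a spurious label that agrees with $T\circ\psi_v$ on at least an $\eta$ fraction of the positions.*

*Proof.* (a) In a uniform view, two positions with different $s$ have independent sites. Only a $1/q$ fraction of the pairs of positions share their $s$. So the operator that averages a function on sites over each view has norm at most $q^{-1/2}$ on functions of mean zero. The same holds for its adjoint $f\mapsto\bar f$, where $\bar f(x)$ averages $f$ over the incidences at $x$. Since $\mathbb E[f(v)g(v')]=\mathbb E[\bar f\bar g]$ and $1/q\le\eta$, the claim follows.

(b) The fraction is at most $2D^2/(q-2D)+D/q\le\eta$.

(c) Apply Lemma A.1 to $T$. It gives a list of at most $C$ maps of degree at most $D$, relative to which a random line has expected residual agreement at most $\eta^2/4$.

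For each $t\notin\{1,\dots,2D\}$, the line $s\mapsto\psi_v(t,s)$ of a uniform view is uniform. By Markov's inequality, all but an $\eta/2$ fraction of the views have average residual agreement at most $\eta/2$ over these lines.

Take such a view, and a label $L$ with agreement at least $\eta$. For at least an $\eta/2$ fraction of these $t$, the map $L(t,\cdot)$ must be the restriction of a list member. A single member $Q$ accounts for at least $\eta(q-2D)/(2C)>2D^2$ values of $t$. Both $L$ and $Q\circ\psi_v$ have degree at most $2D^2$ in $t$, so they are equal. Hence $Q$ satisfies (3.1) at $z$.

If $L$ is spurious, then $Q\ne Q^*$. By Lemma 3.1, this confines $z$ to a set of density at most $4DC/q\le\eta/2$. ∎

### 3.2 The Instance and Its Local Optima

Let $\mathcal H$ be a family of maps $\mathbb F^r\to\{1,\dots,h\}$ whose values at any $h^3+1$ distinct arguments are independent and uniform. Polynomials of degree at most $h^3$ over a binary field, truncated to $\log h$ bits, give such a family of size $q^{O(r)}$.

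A *tuple* $\tau$ is a site $x$ together with a sequence of $h$ incidences $(v_j,t_j,s_j)$ at $x$. We call $j$ a *slot* of the tuple. The instance is defined as follows.

- The data points are the pairs $(\tau,\omega)$ with $\omega\in\mathcal H$.
- The candidates are the pairs $(v,L)$ with $L$ a label of $v$. They are canonical or spurious according to $L$.
- The number of clusters is the number of views, $k=q^{3M}$.
- The candidate $(v,L)$ *covers* $(\tau,\omega)$ if some slot $j$ has $v_j=v$ and $\omega(L(t_j,s_j))=j$.
- A candidate is at distance 1 from the data points it covers, and at distance 3 from the other data points. Distinct data points are at distance 2, as are distinct candidates.

These distances form a metric. There are at most $q^{O(rD^3)}$ labels per view, so
$$K\le k\le K^{O(\log\log K)},\qquad |X|\le2^{O(B\lceil N/K\rceil\log^5K)}.\tag{3.2}$$
The instance can be constructed in time polynomial in this size bound. Also $k\ge1/\eta$ and $n/k\ge q\ge1/\eta$.

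In a tuple with site $x$, all canonical labels take the same value $Q^*(x)$. So $(\tau,\omega)$ is covered by exactly one canonical candidate, namely that of $v_j$ for $j=\omega(Q^*(x))$. For a uniform data point this view is uniform. The canonical candidates therefore partition $S$ into $k$ clusters of size exactly $n/k$. This partition is the target $\mathcal C_T$, and $\mathrm{OPT}=n$.

Now let $F$ be any set of at most $k$ candidates. A view is *missing* if its canonical candidate is not in $F$. Let $\rho$ be the fraction of missing views. Let $w(v)$ be the number of spurious members of $F$ at the view $v$, so that $\mathbb Ew\le\rho$. A view is *crowded* if $w(v)>h^2$.

Call a tuple *clean* if three conditions hold:

1. None of its views is crowded.
2. No view with $w(v)>0$ occupies two slots.
3. The values $L(t_j,s_j)$, over all slots $j$ and all spurious $(v_j,L)\in F$, differ from each other and from $Q^*(x)$.

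**Lemma 3.3.** *At most a $2\rho/h$ fraction of the tuples are not clean.*

*Proof.* At most a $\rho/h^2$ fraction of the views are crowded. So the first condition fails with probability at most $\rho/h$. In the remaining estimates we count only uncrowded views.

By Lemma 3.2(a), a given view occupies two given slots with probability at most $1/k^2+\eta/k\le2\eta/k$. At most $\rho k$ views have $w>0$. So the second condition fails with probability at most $h^2\eta\rho$.

Within one slot, each spurious label must avoid at most $h^2$ other labels, including the canonical one. By Lemma 3.2(b), a coincidence within some slot has probability at most $h^3\eta\rho$.

It remains to bound the probability $P$ that two given slots carry spurious members of $F$ with equal values. Both views must have $w>0$, so Lemma 3.2(a) gives
$$P\le\rho^2+\eta\rho .$$

For a second bound, number the spurious members at each uncrowded view, and fix indices $i,i'\le h^2$. Build a random table $T$ by choosing a uniform incidence at every site and recording the value of spurious member $i'$ there. If there is no such member, record an arbitrary value.

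For each outcome $T$, Lemma 3.2(c) shows that spurious member $i$ of a uniform incidence exists and agrees with $T$ with probability at most $2\eta$. Averaging over $T$ and summing over $i,i'$ gives
$$P\le2h^4\eta=2h^{-8}.$$

Use the first bound if $\rho\le h^{-4}$ and the second otherwise. In both cases $P\le2\rho h^{-4}$. Summing over all pairs of slots, the total failure probability is at most $\rho(h^{-1}+h^{-10}+h^{-9}+h^{-2})\le2\rho/h$. ∎

Let $U$ be the fraction of data points that $F$ leaves uncovered. Let $V$ be the fraction covered by exactly one member of $F$, that member being spurious. Put $\kappa=(1-1/h)^{h-1}$, so that $1/e\le\kappa\le1/2$.

**Lemma 3.4.**

*(a) $U-V\ge\kappa\rho\,(1-\rho-10/h)$.*

*(b) $U\ge\kappa\rho\,(1-6/h)$.*

*(c) If $F$ has exactly one member at each view, then $U\le\rho e^{-\rho}+2/h$.*

*Proof.* For a tuple, let $m$ be the fraction of its slots whose view is missing. Put $W=\sum_jw(v_j)$ and $\lambda=W/(h-1)$.

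Fix a clean tuple and draw $\omega$ uniformly. With probability $m$, no canonical member of $F$ covers the point. Each of the $W$ spurious members in the tuple covers it with probability $1/h$. These events are independent, because they depend on at most $h^3+1$ distinct arguments of $\omega$. So the tuple contributes
$$m(1-1/h)^W=m\kappa^\lambda\ \text{ to }U,\qquad m\,\frac Wh(1-1/h)^{W-1}=m\lambda\kappa^\lambda\ \text{ to }V.$$

Write $\mathbb E'$ for the expectation over tuples in which unclean tuples count as zero. Since $\mathbb Em=\rho$, Lemma 3.3 gives $\mathbb E'm\ge\rho(1-2/h)$.

Let $f$ be the indicator of the missing views. Let $g$ equal $w$ on uncrowded views and zero elsewhere. Then $\mathbb Eg\le\rho$, $\|f\|^2=\rho$ and $\|g\|^2\le h^2\rho$. Separating equal from unequal slots and applying Lemma 3.2(a),
$$\mathbb E'[mW]\le\frac1h\sum_{i,j}\mathbb E[f(v_i)g(v_j)]\le\rho+(h-1)(\rho^2+\eta h\rho).$$
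Thus $\mathbb E'[m\lambda]\le\rho(\rho+2/h)$, and
$$\Delta:=\mathbb E'[m(1-\lambda)]\ \ge\ \rho\,(1-\rho-4/h).$$

For (a), note that $\kappa^\lambda(1-\lambda)\ge\kappa(1-\lambda)$ both when $\lambda\le1$ and when $\lambda\ge1$. Unclean tuples contribute at most $2\rho/h$ to $V$. Hence $U-V\ge\kappa\Delta-2\rho/h$, and (a) follows because $2\le6\kappa$.

For (b), convexity gives $\kappa^\lambda\ge\kappa+\kappa\ln(1/\kappa)(1-\lambda)$. Hence $U\ge\kappa\,\mathbb E'm+\kappa\ln(1/\kappa)\Delta$. Now use $\Delta\ge-4\rho/h$ and $0<\ln(1/\kappa)\le1$.

For (c), we have $W=hm$, so $U\le\mathbb E[me^{-m}]+2/h$. The function $me^{-m}$ is concave on $[0,1]$, and Jensen's inequality finishes the proof. ∎

**Theorem 3.1 (The funnel).** *In the instance built from a uniquely satisfiable formula, every locally optimal solution other than the canonical one has $U\ge(1-16/h)/e$. In particular, the instance is a $(1+2/e-\delta)$-funnel for $k$-median.*

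*Proof.* A solution $F$ costs $n(1+2U)$, so a swap improves it exactly when it covers more points.

Suppose $F$ is not canonical. It lacks $\rho k>0$ canonical candidates and has equally many spurious members. Adding a missing canonical candidate to $F$ covers some new points. Because the canonical candidates partition $S$, these gains sum to $Un$. Removing a spurious member from $F$ uncovers some points, and these losses sum to $Vn$.

If $\rho<1-10/h$, then $U>V$ by Lemma 3.4(a), so some gain exceeds some loss. The corresponding swap increases the coverage by at least their difference.

A locally optimal $F$ therefore has $\rho\ge1-10/h$, and Lemma 3.4(b) gives $U\ge(1-16/h)/e$. Since $h>48/\delta$, its cost exceeds $(1+2/e-\delta)n$. ∎

### 3.3 From Slight Accuracy to the Optimum

An accurate clustering comes without centers and need not have low cost. The next lemma extracts a warm start from it.

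**Lemma 3.5.** *Given any $k$-clustering of this instance with accuracy at least $\delta$, one can find the canonical solution, and the satisfying assignment of $\varphi$, in time polynomial in $|X|$.*

*Proof.* We first show that distinct candidates $(v,L)$ and $(v',L')$ cover at most $2n/(hk)$ common points.

They can cover a point through the same slot only if $v=v'$. By Lemma 3.2(b), this has probability at most $h\cdot\frac1k\big(\frac\eta h+\frac1{h^2}\big)$. Two given distinct slots hold $v$ and $v'$ with probability at most $2\eta/k$, and $\omega$ then takes both required values with probability at most $1/h^2$. The total is at most $(1/h+3\eta)/k\le2/(hk)$.

Call a cluster of the given clustering *small* if it has at most $4n/(\delta k)$ points. A small cluster *endorses* each candidate that covers at least $\delta n/(2k)$ of its points. It endorses fewer than $J$ candidates. Otherwise, by inclusion–exclusion, its size would be at least
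$$\Big(\frac{J\delta}2-\frac{J^2}h\Big)\frac nk>\frac{4n}{\delta k}.$$

Under the best matching, at least $\delta k/2$ clusters share at least $\delta n/(2k)$ points with their target cluster. At most $\delta k/4$ clusters are not small. So at least $\delta k/4$ canonical candidates are endorsed.

At most $Jk$ candidates are endorsed in all, so at most $\delta k/8$ views have more than $8J/\delta$ of them. Thus at least $\delta k/8$ views have their canonical candidate among at most $8J/\delta$ endorsed ones.

For each $i\le8J/\delta$, form a solution $F_i$ by taking the $i$-th endorsed candidate at every view, or an arbitrary candidate at that view if there is none. Some $F_i$ contains at least $\beta k$ canonical candidates. The function $\rho e^{-\rho}$ increases on $[0,1]$, and $(1-\beta)e^\beta\le1-\beta^2/2$. So Lemma 3.4(c) and the choice of $h$ show that this $F_i$ has
$$U\le\frac{1-\beta^2/2}{e}+\frac2h<\frac{1-16/h}{e}.$$

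Run local search from every $F_i$ and keep the cheapest result. Each run takes at most $n$ swaps. By Theorem 3.1, the result is the canonical solution. Its labels give $Q^*(z)$ for every $z$, and hence the assignment. ∎

**Theorem 3.2 ($k$-median).** *Fix $1\le c<1+2/e$ and $\delta>0$. Consider the $c$-funnels for $k$-median with prescribed candidate centers, distances in $\{1,2,3\}$, and target clusters of equal size. No randomized algorithm achieves accuracy $\delta$ with probability at least $1/2$ on all of them*

*(i) in time $f(k)\,|X|^{O(1)}$, or even $f(k)\,|X|^{k^{o(1/\log\log k)}}$, for any function $f$, assuming randomized ETH;*

*(ii) in polynomial time, assuming $\mathrm{NP}\not\subseteq\mathrm{RTIME}(2^{\mathrm{polylog}\,N})$.*

*Proof.* Decreasing $\delta$ only strengthens the claim, so assume $\delta<1/2$ and $c\le1+2/e-\delta$. Suppose such an algorithm exists.

Given a formula with at most one satisfying assignment, build the instance, run the algorithm, and apply Lemma 3.5, all under a time limit. Accept only if a satisfying assignment is produced. An unsatisfiable formula is never accepted. By Theorem 3.1, a satisfiable one is accepted with probability at least $1/2$.

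For (i), fix $\gamma>0$ and sparsify the input formula. Each resulting formula has at most one solution, and its occurrence bound $B$ depends only on $\gamma$. We take $K$ to be a constant, which makes $k$ and $f(k)$ constants. By (3.2), the exponent of $|X|$ in the running time is $K^{o(1)}$ as $K$ grows. So each formula is decided in time
$$O\big(2^{BN/K^{1-o(1)}}\big),$$
which is $O(2^{\gamma N})$ for large enough $K$. Unique-3SAT is thus solved in time $2^{2\gamma N}\mathrm{poly}(N)$ for every $\gamma>0$, contradicting randomized ETH.

For (ii), make $B$ constant by replacing each variable with a chain of equivalent copies. This preserves the number of solutions. Take $K$ between $N$ and $2N$. By (3.2), the procedure runs in time $2^{\mathrm{polylog}\,N}$, and [VV86] completes the proof. ∎

The constant $1+2/e$ is optimal. For every larger $c$, the algorithm of [CGKLL19] and Fact 2.1 recover the target on this class in time $f(k)|X|^{O(1)}$. With the algorithm of [Ope26], the time is polynomial.

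## 4 The $k$-Means Problem

Squaring the distances changes the cost of an uncovered point but leaves the ordering of solutions intact.

**Theorem 4.1.** *Consider the $c$-funnels for $k$-means with prescribed candidate centers, distances in $\{1,2,3\}$, and target clusters of equal size. For $1\le c<1+8/e$ and $\delta>0$, both lower bounds of Theorem 3.2 hold, under the same respective assumptions. For $c>1+8/e$, a randomized algorithm recovers the target in time $f(k)|X|^{O(1)}$.*

*Proof.* On the instance of Section 3.2, a solution has $k$-means cost $n(1+8U)$. The improving swaps are therefore the same as for $k$-median. By Theorem 3.1 and $h>48/\delta$, every non-canonical local optimum costs more than $(1+8/e-\delta)n$. The target is unchanged, so Lemma 3.5 and the proof of Theorem 3.2 apply.

For $c>1+8/e$, combine the approximation algorithm of [CGKLL19] with Fact 2.1. ∎

## 5 Clustering with Unrestricted Centers

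We now allow every point of $X$ to be a center, as in [BBG09].

**Theorem 5.1.** *Let $1\le c<1+1/e$ for $k$-median, or $1\le c<1+3/e$ for $k$-means, and let $\delta>0$. Both lower bounds of Theorem 3.2 hold, under the same respective assumptions, for $c$-funnels with $Y=X$, distances in $\{1,2\}$, and target clusters of equal size.*

*Proof.* In the instance of Section 3.2, replace every distance 3 by 2 and put $Y=X$. The canonical solution still costs $n$ and induces only $\mathcal C_T$.

Consider a non-canonical solution with $j$ centers at data points. Define $\rho$, $U$ and $V$ from its other $k-j$ centers, to which Lemma 3.4 applies. The solution has $\rho k$ non-canonical centers in all, so $j\le\rho k$.

The gains from adding the missing canonical candidates, each separately, sum to at least $(2^p-1)(Un-j)$. Removing a center at a data point changes the cost of that point alone, by at most $2^p$. So the losses from removing the non-canonical centers, each separately, sum to at most $(2^p-1)Vn+2^pj$.

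Adding a center never increases the loss from removing another. Hence an improving swap exists whenever $(U-V)n>3\rho k$. If $\rho\le1-11/h$, this inequality holds, because Lemma 3.4(a) gives $U-V\ge\rho/(3h)$ and $n/k>9h$.

A non-canonical local optimum therefore has $\rho>1-11/h$, and so $U\ge(1-17/h)/e$ by Lemma 3.4(b). Its cost is at least
$$n+(2^p-1)Un-2^pk>\Big(1+\frac{2^p-1}e-\delta\Big)n .$$
Taking $\delta$ small enough, the canonical solution is optimal and the instance is a $c$-funnel. The procedure of Lemma 3.5 depends only on the covering relation, so the proof of Theorem 3.2 applies. ∎

## 6 Conclusions and Open Questions

Assuming that good approximations are close to the target removes the need to compute one. Assuming that they lead to the target does not. Under randomized ETH, in general metrics with prescribed centers and small integer distances, funnels become fixed-parameter tractable exactly where approximation does.

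Several questions remain. Our reduction is quasi-polynomial at best, and we do not know whether the lower bound follows from $\mathrm{NP}\ne\mathrm{RP}$. We do not claim that the constants of Theorem 5.1 are optimal; see [AL24] for approximability when data points may be centers. It would also be interesting to know whether hard funnels exist for Euclidean $k$-means or for the min-sum objective.

## A Appendix

We need a line-point test for maps into $\mathbb F^r$ whose field size does not depend on $r$. This is what keeps $k$ independent of $N$. We derive it from the scalar theorem by two standard devices, re-randomization and random linear combinations.

**Theorem A.1 ([HKSS24, Theorem 1.5]).** *There is an absolute constant $\vartheta>0$ such that the following holds. Let $f:\mathbb F^M\to\mathbb F$, and assign a polynomial of degree at most $D$ to each affine line. Suppose that, for a random point and a random line through it, the line's polynomial agrees with $f$ at the point with probability at least $\epsilon_1$, where $\epsilon_1>\epsilon_0>(D/q)^\vartheta$. Then $f$ agrees with some polynomial of degree at most $D$ on at least an $\epsilon_1-\epsilon_0$ fraction of $\mathbb F^M$.*

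From here on, "polynomial" means a polynomial map of degree at most $D$. A *line* is a map $\ell(s)=a+sb$, and a random line has independent uniform $a,b\in\mathbb F^M$. The *agreement* of two maps is the fraction of arguments at which they are equal.

Given $f:\mathbb F^M\to\mathbb F^r$ and a list of polynomials, the *residual agreement* of $\ell$ is the largest agreement between $f\circ\ell$ and a univariate polynomial that is not $Q\circ\ell$ for any $Q$ in the list. The *line agreement* of $f$ is the expected residual agreement for the empty list.

**Lemma A.1.** *For every $\zeta>0$ there is a $C$ such that the following holds for all $r,D\ge1$, $M\ge2$ and $q\ge CD$. Every $f:\mathbb F^M\to\mathbb F^r$ has a list of at most $C$ polynomials for which a random line has expected residual agreement at most $\zeta$.*

*Proof.* Throughout, $q/D$ exceeds a constant that depends only on $\zeta$. Consider the following statement.

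> $(*)$ For every $\zeta>0$ there is a $\zeta'>0$, depending only on $\zeta$, such that every $f$ with line agreement at least $\zeta$ has agreement at least $\zeta'$ with some polynomial.

Lines with $b=0$ have probability at most $1/q$, so Theorem A.1 gives $(*)$ for $r=1$. The two steps below then prove the lemma for all $r$.

**Step 1: $(*)$ implies the lemma for the same $r$.** Take the $\zeta'$ that $(*)$ provides for $\zeta/2$. List all polynomials whose agreement with $f$ is at least $\zeta'/2$. Distinct polynomials have agreement at most $D/q$. By inclusion–exclusion, the list has at most $4/\zeta'$ members.

Form $f'$ by redrawing $f$ uniformly and independently wherever it equals a list member. There are at most $q^{r(D+1)^M}$ polynomials. The probability that one of them matches $f'$ on at least $\zeta'q^M/2$ redrawn points is at most
$$q^{r(D+1)^M}\cdot2^{q^M}\cdot q^{-r\zeta'q^M/2}<1 .$$
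Fix an $f'$ for which this does not happen. Among the points that were not redrawn, every polynomial has fewer than $\zeta'q^M/2$ matches. So no polynomial has agreement $\zeta'$ with $f'$. By $(*)$, the line agreement of $f'$ is below $\zeta/2$.

Now let $P$ be a univariate polynomial that is not the restriction of a list member to $\ell$. It equals such a restriction for at most $4D/\zeta'$ values of $s$. Every other match between $P$ and $f\circ\ell$ is also a match with $f'\circ\ell$. The expected residual agreement is therefore at most $\zeta/2+4D/(\zeta'q)\le\zeta$.

**Step 2: the lemma for $r=1$ implies $(*)$ for all $r$.** Let $f$ have line agreement at least $\zeta$. Call a line $\ell=(a,b)$ *good* if some polynomial $P_\ell$ has agreement at least $\zeta/2$ with $f\circ\ell$ and satisfies $P_\ell(0)=f(a)$. Shifting the parameter $s$ by a uniform amount preserves the distribution of lines. Hence at least a $\zeta/2$ fraction of the lines are good.

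For each $u\in\mathbb F^r$, apply the scalar lemma to $u\cdot f$ with parameter $\zeta^2/640$. This gives a list of size at most some $C_0=C_0(\zeta)$. Let $R_{u,a}$ be its first member that takes the value $u\cdot f(a)$ at $a$, or zero if there is none. Say that $u$ *fails* on a good line if $u\cdot P_\ell\ne R_{u,a}\circ\ell$.

A failure requires one of two events. Either $\ell$ has residual agreement at least $\zeta/2$ for $u\cdot f$, or two list members coincide at $a$. For each $u$, the probability that a line is good and $u$ fails on it is thus at most
$$\zeta/320+C_0^2D/q\le\zeta/160.$$

It follows that $\mathbb E_{a,b,u}[\mathbf 1_{\rm good}-40\cdot\mathbf 1_{\rm fail}]\ge\zeta/4$. Fix an $a$ for which the conditional expectation is at least $\zeta/4$. The set $E$ of good directions $b$ then has density at least $\zeta/4$. For uniform $u$ and uniform $b\in E$, the probability of failure is at most $1/40$.

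By Markov's inequality, at least two thirds of the vectors $u$ fail on at most $3/40$ of $E$. Every $u$ is a sum of two such vectors. So every $u$ has a scalar polynomial $R_u$ with $u\cdot P_\ell=R_u\circ\ell$ on all but $6/40$ of $E$.

For any $u,u'$ and $\alpha\in\mathbb F$, the polynomials $R_{u+\alpha u'}$ and $R_u+\alpha R_{u'}$ agree at $a+b$ for at least $22/40$ of the $b\in E$. These points have density more than $D/q$, so the two polynomials are equal. Thus $u\mapsto R_u$ is linear, and $R_u=u\cdot Q$ for one polynomial $Q:\mathbb F^M\to\mathbb F^r$.

If $Q\circ\ell\ne P_\ell$, then at least half of all $u$ detect the difference. This can therefore happen on at most $12/40$ of $E$. So $Q\circ\ell=P_\ell$ for at least a $\zeta/8$ fraction of all directions $b$. On each of these lines, $Q$ matches $f$ for at least a $\zeta/4$ fraction of the nonzero $s$. For fixed $s\ne0$ and uniform $b$, the point $a+sb$ is uniform. Hence $Q$ has agreement at least $\zeta^2/32$ with $f$, which proves $(*)$. ∎
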